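\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{property}{Property}
\newtheorem{theorem}{Theorem}

\begin{document}

\begin{frontmatter}

\title{Listing the Pareto faces of monotone regulatory networks in matrix multiplication time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Optimizing the response of a monotone gene regulatory network in $N$ environments leads to a linear multi-objective problem in which $N$ variables, constrained by a partial order, are each maximized or minimized. Nghe, Mulder and Tans proposed an edge contraction algorithm for the $N_P$ faces of its Pareto front, with a stated total running time $O(N^4N_P)$. We give a deterministic algorithm which lists these faces with worst-case delay $O(N^{\omega})$ and memory $O(N^2)$, where $O(N^\omega)$ is the cost of a matrix product. In particular, the total time is $O(N^{2.372}N_P)$. The exponent is optimal unless triangles in a graph can be detected faster than by matrix multiplication. We also address the question, raised by the same authors, of general constraints involving a bounded number of objectives. With two objectives per constraint, the faces can be listed with quasi-polynomial delay, and with polynomial delay in two cases, one of which covers all difference constraints. With three, no output-polynomial algorithm exists unless $\mathrm{P}=\mathrm{NP}$.
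\end{abstract}

\end{frontmatter}

\section{Introduction}

A gene may be useful in some environments and costly in others, and the network that regulates it cannot set its expression independently in each of them. The best compromises available to such a network form a Pareto front. For monotone networks, \citet{Nghe2018} expressed the computation of this front as a linear Multi-objective Optimization Problem (MOP), with partial order constraints and one objective for each of the $N$ variables. The front is a union of maximal convex subsets, called its \emph{faces}. Their number $N_P$ can be exponential in $N$, so running times are measured against both quantities.

To our knowledge, the bound $O(N^4N_P)$ stated by \citet{Nghe2018} has not been improved. Output-sensitive bounds for general linear MOPs are exponential in the number of objectives \citep{Bokler2017}. Other methods list the vertices of dual network polyhedra \citep{Provan1994}, or all bounded faces of a polyhedron \citep{Herrmann2013}. They give no bound in terms of $N_P$, since a front with a single face can have $2^{N/2}$ vertices.

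Here we replace the exponent $4$ by the exponent of matrix multiplication. Our bound holds for the \emph{delay}, that is, the longest time spent before the first output, between two outputs, or after the last one. The memory is quadratic, and a reduction from triangle detection gives a matching conditional lower bound.

The algorithm is a backtracking search with an extension test \citep{Read1975}. It avoids repetitions by the sleep sets of partial order reduction \citep{Godefroid1996}. For general concurrent systems, the corresponding extension test is NP-complete \citep{Nguyen2018}. Our first observation is that, in the present problem, any greedy run decides it. The second is that the tests along a branch can be replaced by certificates read from faces that have already been listed. These certificates are computed together by matrix products, a device used for maximal cliques by \citet{Makino2004}.

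In section 2, we recall the biological origin of the problem. In section 3, we identify the faces of the front with certain partitions of a bipartite graph. Section 4 describes a simple algorithm, then its improved version. Section 5 gives the complexity bounds, including those for constraints beyond partial orders, and section 6 gives applications. The longer proofs are in the appendices.

\section{Trade-offs in monotone regulatory networks}

We use the model of \citet{Nghe2018}. Environment $i$ presents a vector of signals $I_i$, and the network responds with an expression level $x_i\in[0,1]$. When the network is monotone \citep{Angeli2003}, a coordinatewise inequality $I_i\le I_j$ between suitably oriented signals forces $x_i\le x_j$. Mutations that preserve the signs of the interactions preserve these inequalities. Selection favours a large $x_i$ where the gene is beneficial and a small one elsewhere.

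Within one face of the Pareto front, the environments fall into groups which share an expression level, and these common levels vary subject to a partial order. Listing the faces thus lists the distinct ways in which the trade-offs can be settled.

\section{Notations and graph formulation}

\subsection{Objectives and Pareto optimality}

The indices $1,\dots,N$ are partitioned into an \emph{ascending} set $\mathcal N_+$, whose variables are maximized, and a \emph{descending} set $\mathcal N_-$, whose variables are minimized. The letters $a$ and $d$ denote indices of these two kinds. We write $y\succeq x$ if $y_a\ge x_a$ for all $a$ and $y_d\le x_d$ for all $d$. The Pareto front $Par(\Omega)$ consists of the $x\in\Omega$ such that $y\in\Omega$ and $y\succeq x$ imply $y=x$. If $\Omega$ is compact, then for every $x\in\Omega$ there is $y\in Par(\Omega)$ with $y\succeq x$.

Except in the extensions of section \ref{sec:beyond}, the feasible set is
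\[
\Omega=\{x\in[0,1]^N:\ x_i\le x_j\text{ for each pair }(i,j)\text{ of a given set}\}.
\]

We count operations on words of $O(\log N)$ bits. We denote by $\omega\ge2$ any constant such that two $N\times N$ matrices of integers of this size can be multiplied in time $O(N^\omega)$ and memory $O(N^2)$. The value $\omega=2.372$ is admissible \citep{Alman2025,Dupont2026}. The bound announced by \citet{OpenAI2026} would allow any $\omega>9/4$.

\subsection{Bipartite representation of the front}

\noindent\textit{\textbf{Conflict graph}} --- Let $G$ be the bipartite graph in which $a$ and $d$ are adjacent when the constraints contain a chain $x_a\le\dots\le x_d$. We write $\Gamma(v)$ for the neighbourhood of a vertex or of a set of vertices. Induced subgraphs $H$ are identified with their vertex sets, and $\Gamma_H(v)=\Gamma(v)\cap H$.

\begin{property}\label{fixed}
With the conventions $\min\emptyset=1$ and $\max\emptyset=0$, a point $x\in[0,1]^N$ belongs to $Par(\Omega)$ if and only if
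\begin{equation}\label{eq:fixed}
x_a=\min_{d\in\Gamma(a)}x_d\quad\text{for all }a,\qquad x_d=\max_{a\in\Gamma(d)}x_a\quad\text{for all }d.
\end{equation}
\end{property}

Isolated vertices are therefore fixed at $1$ or $0$, and we delete them from $G$. If nothing is left, the front is one point, a case we now exclude.

\medskip
\noindent\textit{\textbf{Decompositions}} --- A \emph{block} is a pair $B=(X,Y)$ of non-empty sets $X\subseteq\mathcal N_+$ and $Y\subseteq\mathcal N_-$ such that all of $X$ is adjacent to all of $Y$. Given a partition of $H$ into blocks, draw an arc from $(X,Y)$ to another block $(X',Y')$ when an edge joins $X$ to $Y'$. The partition is a \emph{decomposition} if these arcs form no directed cycle. An ordering of its blocks is \emph{admissible} if all arcs point forward.

For a decomposition $T$ of $G$, let $F_T$ be the set of points with coordinates in $[0,1]$ that are constant on each block and non-decreasing along the arcs.

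\begin{property}\label{faces}
The map $T\mapsto F_T$ is a bijection from the decompositions of $G$ to the faces of $Par(\Omega)$.
\end{property}

Both properties are proved in \ref{app:basic}. They are close to classical facts: faces of order polytopes correspond to partitions \citep{Stanley1986}, and equations of the form (\ref{eq:fixed}) describe concept lattices \citep{Ganter1999} and tropical polytopes \citep{Develin2004}.

\medskip
\noindent\textit{\textbf{Sources and remainders}} --- Let $H$ have no isolated vertex. A block $(X,Y)$ contained in $H$ is a \emph{source} of $H$ if $\Gamma_H(d)=X$ for all $d\in Y$, and $\Gamma_H(d)\not\subseteq X$ for every other $d\in H$. Sources correspond to the inclusion-minimal sets among the $\Gamma_H(d)$. Distinct sources have incomparable ascending parts and disjoint descending parts, so there are at most $N$ of them.

Deleting a source creates no isolated vertex. The first block of an admissible ordering is a source. Conversely, a source $B$ followed by an admissible ordering for $H-B$ is admissible for $H$. Admissible orderings are thus exactly the sequences obtained by deleting sources until nothing is left.

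A \emph{remainder} is a graph obtained from $G$ by zero or more such deletions. Every remainder $R$ satisfies
\begin{equation}\label{eq:closed}
a\in R\cap\mathcal N_+\ \Longrightarrow\ \Gamma(a)\subseteq R.
\end{equation}

\medskip
\noindent\textit{\textbf{Forbidden sources}} --- For a remainder $H$ and a set $S$ of sources of $H$, let $\mathcal T(H,S)$ be the set of decompositions of $H$ having no block in $S$. We abbreviate $S\cup\{B\}$ to $S+B$. Our problem is to list $\mathcal T(G,\emptyset)$.

\section{Resolution by deletion of sources}

\subsection{Source deletion algorithm}\label{sec:basic}

The following property shows that forbidden sources can be avoided greedily.

\begin{property}\label{greedy}
(i) If $H\supseteq R\supseteq R'$ are remainders, a source of both $H$ and $R'$ is a source of $R$.
(ii) If $\mathcal T(H,S)\neq\emptyset$, every non-empty remainder $R\subseteq H$ has a source outside $S$. Hence any sequence of deletions of sources outside $S$, starting from $H$, extends to a member of $\mathcal T(H,S)$.
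\end{property}

To find such sources, define for $d$ in a remainder $R\subseteq H$
\begin{equation}\label{eq:phi}
\phi_{R,S}(d)=\sum_{(X,Y)\in S,\ X\subseteq\Gamma_R(d)}\bigl(|\Gamma_R(d)|-|X|+[d\in Y]\bigr),
\end{equation}
where a bracket is $1$ if its content is true and $0$ otherwise. We call $d$ \emph{free in $R$ for $S$} if $\phi_{R,S}(d)=0$. All terms are non-negative, so this means that any $(X,Y)\in S$ with $X\subseteq\Gamma_R(d)$ has $X=\Gamma_R(d)$ and $d\notin Y$.

The procedure \textsc{Complete}$(H,S)$ starts with $R=H$. It repeatedly takes a free vertex $d$ of least degree in $R$ and deletes the source whose ascending part is $\Gamma_R(d)$. It fails if $R$ is non-empty and has no free vertex.

\begin{property}\label{complete}
In time $O(N^\omega)$, \textsc{Complete}$(H,S)$ returns an admissibly ordered member of $\mathcal T(H,S)$ if there is one, and fails otherwise.
\end{property}

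The algorithm keeps a stack of \emph{levels} $(H_j,S_j,B_j)$, $j=1,\dots,k$, where $B_j=(X_j,Y_j)$. Level $j$ is \emph{open} if $\mathcal T(H_j,S_j+B_j)\ne\emptyset$. Starting from $i=1$, $H_1=G$ and $S_1=\emptyset$, it repeats the following \emph{round}:
\begin{enumerate}
\item Rebuild the levels from $i$ onwards. Let $B_i,\dots,B_k$ be the result of \textsc{Complete}$(H_i,S_i)$. For $i<j\le k$, let $H_j=H_{j-1}-B_{j-1}$, and let $S_j$ consist of the members of $S_i$ that are sources of $H_j$.
\item Output the decomposition $\{B_1,\dots,B_k\}$.
\item Stop if no level is open. Otherwise, let $i$ be the last open level and add $B_i$ to $S_i$.
\end{enumerate}

We prove in \ref{app:basic} that every decomposition is output exactly once, and that steps 1 and 2 take time $O(N^\omega)$.

\subsection{Improved algorithm}\label{sec:improved}

Step 3 may call \textsc{Complete} once per level. To avoid this, we recognize open levels from the decompositions that the search produces anyway.

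Let $U_j$ be the union of $B_j$ and of the blocks reachable from it by arcs. The other blocks can be placed first in an admissible ordering, so $U_j$ is a remainder. Let $Z_j$ be the set of vertices free in $U_j$ for $S_j+B_j$. We say that $\{B_j,\dots,B_k\}$ \emph{certifies} level $j$ if
\begin{equation}\label{eq:cert}
\Gamma_{U_j}(d)\subseteq X_j\cup\Gamma(Z_j)\quad\text{for some }d\in\Gamma(X_j)\setminus Y_j.
\end{equation}

\begin{property}\label{certify}
Level $j$ is open if and only if it is certified by at least one member of $\mathcal T(H_j,S_j)$ containing $B_j$.
\end{property}

The search visits all these members before it has to know whether level $j$ is open. It is therefore enough to remember whether one of them certified it.

One difficulty is left: the sets $S_j$ could together hold too many blocks to fit in matrices of order $O(N)$. We prevent this by testing one early level exactly in each round, and using certificates only for later levels. The improved algorithm keeps a pointer $p$, initially $1$, and may put a mark on each level. The mark is erased when the level is rebuilt.

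\medskip
\noindent\textit{\textbf{Modified step 3}}:
\begin{enumerate}
\item[3a.] Mark level $p$ if \textsc{Complete}$(H_p,S_p+B_p)$ succeeds.
\item[3b.] Mark every level $j>p$ for which (\ref{eq:cert}) holds.
\item[3c.] Stop if no level is marked. Otherwise, let $i$ be the last marked level, add $B_i$ to $S_i$, and replace $p$ by $\min(p+1,i)$.
\end{enumerate}

Property \ref{certify} and the improved algorithm are proved in \ref{app:improved}.

\section{Complexity of the problem}

\subsection{Running time and lower bound}

Our main result is the following.

\begin{theorem}\label{main}
Under partial order constraints, the improved algorithm lists every face of the Pareto front exactly once, with delay $O(N^\omega)$ and memory $O(N^2)$. Each face is given by its blocks and their Hasse diagram. The total time is $O(N^\omega N_P)$.
\end{theorem}

Even with the schoolbook matrix product, the total time is $O(N^3N_P)$, a factor $N$ below the bound of \citet{Nghe2018}.

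We use that bound only as a benchmark. Its derivation takes the leaves of the resolution tree to be in bijection with the faces, and this can fail. Under the four constraints $x_{a_1},x_{a_2}\le x_{d_1},x_{d_2}$, the front is a single segment, yet the contraction rules must branch. In the branch which contracts $a_1d_2$ and freezes $a_1d_1$, transitive reduction removes $a_2d_1$ and leaves $d_1$ without any edge that it may contract. Our search never enters a branch that contains no face.

\begin{theorem}\label{lower}
If the faces can be listed in time $O(N^cN_P)$ for some $c\ge2$, then one can decide in time $O(n^c)$ whether a graph on $n$ vertices contains a triangle.
\end{theorem}

To prove this, let $V$ be the vertex set of the graph, and define a reflexive relation $\to$ on $V\times\{1,2,3\}$. If $uv$ is an edge, put $(u,1)\to(v,2)$ and $(u,2)\to(v,3)$. Otherwise, including when $u=v$, put $(u,1)\to(v,3)$. This relation is transitive exactly when the graph has no triangle.

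Introduce indices $a_w,d_w$ for each element $w$, and the constraint $x_{a_w}\le x_{d_{w'}}$ whenever $w\to w'$. Then $N=6n$. The pairs $(\{a_w\},\{d_w\})$ form a decomposition $T$.

Suppose the relation is transitive. By (\ref{eq:fixed}), a Pareto optimal $x$ has $x_{d_w}=x_{a_{w'}}$ and $x_{a_w}=x_{d_{w''}}$ for some $w'\to w\to w''$. Since $w'\to w''$, we get $x_{d_w}\le x_{a_w}$. Thus $x\in F_T$ and $N_P=1$.

Suppose instead that $w'\to w\to w''$ but $w'\not\to w''$. Set $x_a=0$ on $\Gamma(d_{w''})$, $x_a=1$ on the other ascending indices, and $x_d=\max_{a\in\Gamma(d)}x_a$. This point satisfies (\ref{eq:fixed}), with $x_{a_w}=0$ and $x_{d_w}=1$, so $N_P\ge2$. Running the listing algorithm for the time allowed when $N_P=1$ distinguishes the two cases. \hfill$\square$

\medskip
The best known exponent for triangle detection is that of matrix multiplication \citep{Itai1978}. Lowering the exponent of Theorem \ref{main} by other means would therefore improve on it.

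\subsection{Constraints on a bounded number of objectives}\label{sec:beyond}

\citet{Nghe2018} close by asking whether linear MOPs with many objectives can be solved efficiently when each constraint involves a bounded number of them. Let $\Omega\subset\mathbb R^N$ now be a non-empty polytope, given by rational inequalities $c\cdot x\le b$ of total encoding length $\Lambda$. Each variable is again maximized or minimized.

\begin{theorem}\label{two}
If every inequality involves at most two variables, the faces of $Par(\Omega)$ can be listed, as systems of linear constraints, with delay $\Lambda^{O(1)}N^{O(\log N)}$. The delay is $\Lambda^{O(1)}$ in each of the following cases:
\begin{itemize}
\item[(a)] in every inequality with two variables, the two coefficients have the same absolute value;
\item[(b)] in every inequality with two variables, improving either objective increases the left-hand side.
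\end{itemize}
\end{theorem}

This uses a different algorithm, which moves between intersecting faces and stores those already found. Such traversals are standard in enumeration \citep{Johnson1988,Conte2019}. The work lies in showing that few moves from each face are enough to reach all the others.

\begin{theorem}\label{three}
With at most three variables per inequality and coefficients $\pm1$, deciding whether $N_P=1$ is coNP-hard. Unless $\mathrm P=\mathrm{NP}$, the faces cannot then be listed in time polynomial in $\Lambda$ and $N_P$.
\end{theorem}

The proofs are given in \ref{app:two} and \ref{app:three}.

\section{Applications}

\subsection{Two stresses in a gradient of two signals}

Let two signals each take the levels $0,1,2$, and let the gene be beneficial only in environments $10$ and $01$. Vertex $00$ is isolated in the conflict graph, so $x_{00}=0$. Put $W=\{11,12,21,22\}$. The sources of $G$ are $B=(\{10\},\{20\})$ and $B'=(\{01\},\{02\})$.

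Deleting $B$ first leaves the block $(\{01\},\{02\}\cup W)$, which gives a triangular face on which $x_{10}\le x_{01}$. Here $Z_1=\{02\}$, and any $d\in W$ satisfies (\ref{eq:cert}), so level 1 is open. The next round forbids $B$ and outputs the mirror image of this face. With both $B$ and $B'$ forbidden, no vertex of $G$ is free, and the search stops with $N_P=2$.

\subsection{Quantitative constraints}

Case (a) of Theorem \ref{two} includes all constraints $x_i\le x_j+c_{ij}$, with individual bounds on the variables. On a logarithmic scale, these express minimal and maximal fold changes between environments. In scheduling, they express time lags between tasks.

The same case covers the tight span of a finite metric $\mu$, used in phylogenetics (see \citealp{Herrmann2013}). This is the set of minimal points satisfying $x_i+x_j\ge\mu_{ij}$ for all $i,j$, and it is unchanged by adding the bounds $x_i\le\max\mu$. Its maximal cells can therefore be listed with polynomial delay, without any genericity assumption.

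\section{Discussion and conclusion}

Under partial order constraints, the Pareto front depends only on the bipartite graph of conflicts, and its faces are the acyclic partitions of this graph into complete blocks. Each face can be produced for the cost of a bounded number of matrix products. Merely deciding whether a second face exists is as hard as detecting a triangle. For more general constraints, there is a sharp change between two and three objectives per constraint.

Some questions remain. Theorem \ref{lower} concerns the whole computation, and does not exclude a shorter delay after a longer preprocessing. The algorithm of Theorem \ref{two} uses memory proportional to the number of faces, and we do not know whether its quasi-polynomial factor is needed for arbitrary coefficients.

\appendix

\section{Proof of the source deletion algorithm}\label{app:basic}

Steps 1 to 4 prove Properties \ref{fixed} to \ref{complete}. Step 5 treats the search itself.

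\medskip\noindent\textbf{Step 1}

Let $\Omega_G\supseteq\Omega$ be the subset of $[0,1]^N$ defined by $x_a\le x_d$ for the edges $ad$ of $G$. If $x\in\Omega_G$ violates (\ref{eq:fixed}), one coordinate can be improved within $\Omega_G$. Conversely, let $x$ satisfy (\ref{eq:fixed}), and let $y\succeq x$ belong to $\Omega_G$. Every non-isolated vertex lies on an edge with $x_a=x_d$, and on that edge $x_a\le y_a\le y_d\le x_d$. Isolated vertices are already at their best bound. Hence $y=x$, and (\ref{eq:fixed}) describes $Par(\Omega_G)$.

A solution of (\ref{eq:fixed}) also satisfies each original constraint $x_i\le x_j$:
\begin{itemize}
\item if $i$ and $j$ are ascending, then $\Gamma(j)\subseteq\Gamma(i)$;
\item if $i$ and $j$ are descending, then $\Gamma(i)\subseteq\Gamma(j)$;
\item if $i$ is ascending and $j$ descending, then $ij$ is an edge;
\item if $i$ is descending and $j$ ascending, then all of $\Gamma(i)$ is adjacent to all of $\Gamma(j)$, so the maximum defining $x_i$ is at most the minimum defining $x_j$.
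\end{itemize}
Thus $Par(\Omega_G)\subseteq\Omega\subseteq\Omega_G$. As each $x\in\Omega_G$ has some $y\in Par(\Omega_G)$ with $y\succeq x$, the two fronts coincide.

\medskip\noindent\textbf{Step 2}

The isolated vertices are now deleted. Each $F_T$ is a face of the polytope $\Omega_G$, and its points satisfy (\ref{eq:fixed}).

If $x$ is Pareto optimal, each level set of $x$ induces a graph without isolated vertices. Decompose these graphs by deleting sources, and concatenate the orderings by increasing value of $x$. The result is admissible, so $x$ lies in some $F_T$. A face of a polytope that contains a relative interior point of a convex subset contains that subset. Hence every convex subset of the front lies in one $F_T$.

It remains to show that $F_T\subseteq F_{T'}$ implies $T=T'$. Some point of $F_T$ takes distinct values on distinct blocks of $T$, so $T'$ refines $T$. Two blocks of $T'$ inside one block of $T$ would be joined by arcs in both directions. Therefore $T'=T$.

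\medskip\noindent\textbf{Step 3}

For (i), let $(X,Y)$ be a source of $H$ and of $R'$. It is contained in $R$, and $\Gamma_R(d)=X$ for $d\in Y$. Suppose that $d\in R\setminus Y$ has $\Gamma_R(d)\subseteq X$. Then $d$ has a neighbour in $X\subseteq R'$, so $d\in R'$ by (\ref{eq:closed}). This gives $\Gamma_{R'}(d)\subseteq X$, a contradiction.

For (ii), suppose all sources of a non-empty remainder $R\subseteq H$ belong to $S$. Take any admissibly ordered decomposition of $H$. Let $B'=(X',Y')$ be its first block meeting $R$, and $H'$ the remainder just before $B'$ is deleted. Then $H\supseteq H'\supseteq R$.

By (\ref{eq:closed}), there is $d\in Y'\cap R$. Some source $B=(X,Y)$ of $R$ satisfies $X\subseteq\Gamma_R(d)\subseteq X'$. Since $B\in S$, it is a source of $H$, and by (i) of $H'$. Distinct sources of $H'$ have incomparable ascending parts, so $B'=B\in S$. Thus $\mathcal T(H,S)=\emptyset$.

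\medskip\noindent\textbf{Step 4}

We record three facts on vertices free in $R$ for $S$.

\begin{description}
\item[(F1)] \emph{Every source $(X',Y')\notin S$ of $R$ contains a free vertex.} Suppose $(X,Y)\in S$ has $X\subseteq X'$. By (\ref{eq:closed}), the vertices of $Y$ lie in $R$, where their neighbourhood is $X$. Hence $X=X'$ and $Y\subsetneq Y'$. There is at most one such member of $S$, and any vertex of $Y'\setminus Y$ is free. If there is none, all of $Y'$ is free.

\item[(F2)] \emph{If $d$ is free, every source $(X,Y)$ of $R$ with $X\subseteq\Gamma_R(d)$ is outside $S$.} Otherwise freeness gives $X=\Gamma_R(d)$ and $d\notin Y$, contrary to the definition of a source.

\item[(F3)] \emph{A free vertex $d$ is free in every remainder $R'\subseteq R$ containing it.} If $(X,Y)\in S$ and $X\subseteq\Gamma_{R'}(d)\subseteq\Gamma_R(d)$, then these three sets are equal and $d\notin Y$.
\end{description}

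If $d$ is free and $\Gamma_R(d')\subsetneq\Gamma_R(d)$, the sum (\ref{eq:phi}) for $d'$ is empty, so $d'$ is free. A free vertex of least degree therefore has a minimal neighbourhood. By (F2), \textsc{Complete} deletes only sources outside $S$. By (F1) and Property \ref{greedy}, it fails only if $\mathcal T(H,S)=\emptyset$.

One matrix product gives all the numbers $|\Gamma(d)\cap X|$, $(X,Y)\in S$, and hence all inclusions $X\subseteq\Gamma(d)$. For each $d$, maintain its degree, the number of terms in (\ref{eq:phi}), and the sum of $|X|-[d\in Y]$ over these terms. These determine $\phi_{R,S}(d)$. A member of $S$ leaves the sums once, when the first vertex of $X$ is deleted, at cost $O(N)$. Selecting or deleting a vertex also costs $O(N)$. The descending part of a source consists of the vertices whose degree falls to zero. After the product, the work is $O(N^2)$.

\medskip\noindent\textbf{Step 5}

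Let $B\notin S$ be a source of $H$, and let $S'$ consist of the members of $S$ that are sources of $H-B$. By Property \ref{greedy}(i), no member of $S\setminus S'$ occurs in a decomposition of $H-B$. We obtain the disjoint union
\begin{equation}\label{eq:split}
\mathcal T(H,S)=\bigl\{T+B:\ T\in\mathcal T(H-B,S')\bigr\}\ \sqcup\ \mathcal T(H,S+B).
\end{equation}
If the left-hand side is non-empty, so is the first part, by Property \ref{greedy}(ii). The recursion is finite, since each call shrinks $H$ or enlarges $S$.

The algorithm is the depth-first traversal of this recursion, with empty second parts skipped. Its step 1 descends through first parts, the levels are the calls whose first part is being explored, and its step 3 enters the deepest pending non-empty second part. Every decomposition is therefore output once. The traversal also has the following feature.

\begin{description}
\item[(D)] \emph{If, after an output, no level later than $j$ is open, then every member of $\mathcal T(H_j,S_j)$ containing $B_j$ has appeared as $\{B_j,\dots,B_k\}$ since level $j$ was last rebuilt.}
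\end{description}

We now compute the sets $S_j$ for $j>i$. By (\ref{eq:closed}), a member $(X,Y)$ of $S_i$ is a source of $H_j$ exactly when
\[
X\subseteq H_j\quad\text{and}\quad|\Gamma_{H_j}(d)|>|\Gamma(d)\cap X|\ \text{ for all }d\in\Gamma(X)\setminus Y.
\]
In time $O(N^2)$, tabulate for each $d$ and each integer $t\le N$ the first $j$ with $|\Gamma_{H_j}(d)|\le t$. The level at which a given member ceases to be a source is then found in time $O(N)$.

Finally, transitive closures and reductions take time $O(N^\omega)$ \citep{Fischer1971,Aho1972}. This covers the construction of $G$ and the Hasse diagram of each output.

\section{Proof of the improved algorithm}\label{app:improved}

Steps 1 and 2 prove the two directions of Property \ref{certify}. In these steps we drop the index $j$, and use that $\mathcal T(H,S)\neq\emptyset$ for every level on the stack. Steps 3 to 5 complete the proof of Theorem \ref{main}.

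\medskip\noindent\textbf{Step 1: a certified level is open}

Let $T\in\mathcal T(H,S)$ contain $B=(X,Y)$, and let $d$ satisfy (\ref{eq:cert}). Delete from $H$, in admissible order, the blocks of $T$ outside $U$. None belongs to $S+B$.

Next, as long as some $z\in Z$ remains, delete a source whose ascending part lies in $\Gamma(z)$. By (F2) and (F3), these sources are outside $S+B$. We reach a remainder $R\subseteq U$ disjoint from $Z$, and hence from $\Gamma(Z)$ by (\ref{eq:closed}).

The block $B$ is not a source of $R$. Otherwise $X\subseteq R$, so $d\in R$, and (\ref{eq:cert}) would give $\Gamma_R(d)\subseteq X$ with $d\notin Y$. By Property \ref{greedy}(ii), our deletions extend to a member of $\mathcal T(H,S)$. By Property \ref{greedy}(i), the extension does not use $B$. The level is thus open.

\medskip\noindent\textbf{Step 2: an open level has a certificate}

Take an admissibly ordered $T^*\in\mathcal T(H,S+B)$. Among its successive remainders, let $R$ be the last of which $B$ is a source. Let $B^*=(X^*,Y^*)$ be the block deleted from $R$. As $B$ and $B^*$ are distinct sources of $R$, the sets $Y$ and $Y^*$ are disjoint. We claim that
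\begin{equation}\label{eq:witness}
\Gamma_R(d)\subseteq X\cup X^*\quad\text{for some }d\in\Gamma(X)\setminus Y.
\end{equation}
If $X$ meets $X^*$, take any $d\in Y^*$. Otherwise $B$ is contained in $R-B^*$ without being one of its sources. Some $d\notin Y$ then has $\emptyset\ne\Gamma_{R-B^*}(d)\subseteq X$, which proves the claim.

By (F1), choose $z\in Y^*$ free in $R$ for $S+B$. Build a decomposition $T$ in four stages:
\begin{enumerate}
\item follow $T^*$ until $R$ is reached;
\item delete $B$;
\item while $z$ remains, delete a source whose ascending part lies in $\Gamma(z)$;
\item extend to a member of $\mathcal T(H,S)$.
\end{enumerate}
Stage 3 avoids $S$ by (F2) and (F3), and stage 4 is possible by Property \ref{greedy}(ii).

After stage 3, no vertex of $X\cup X^*$ remains. By (\ref{eq:witness}), the vertex $d$ has then been deleted as well. Since $d\in R\setminus Y$, it lies in a block $C$ of stage 3. There is an arc from $B$ to $C$, because $d\in\Gamma(X)$. The ascending part of $C$ is adjacent to $z$, so $C$ contains $z$ or has an arc to the block of $z$.

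For the decomposition $T$ we therefore have $z\in U\subseteq R$, and (F3) gives $z\in Z$. Hence $X^*\subseteq\Gamma(Z)$, and (\ref{eq:witness}) implies (\ref{eq:cert}).

\medskip\noindent\textbf{Step 3: the marks select the correct level}

We argue by induction on the rounds. In each round $p\le i\le k$, where $i$ is the first level rebuilt. The update $p\leftarrow\min(p+1,i)$ ensures that, after step 3a, every level $j\le p$ has been tested exactly since it was last rebuilt. Moreover, once $p\ge j$, this remains true until level $j$ is rebuilt. A level $j>p$ has therefore undergone step 3b in every round since it was last rebuilt.

Every marked level is open, by Step 1. Let $j$ be the last open level, if there is one. If $j\le p$, it was marked by its exact test. If $j>p$, it is marked by (D) and Step 2. Step 3c thus makes the same choice as the original step 3.

\medskip\noindent\textbf{Step 4: few blocks are involved in step 3b}

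Each execution of step 3c creates an \emph{entry}: the block added to $S_i$, together with its \emph{birth level} $i$. Rebuilding copies entries to later levels, and gives $S_i\supseteq S_{i+1}\supseteq\cdots$ by Property \ref{greedy}(i). Hence an entry of $S_j$ with birth level $h$ belongs to all of $S_h,\dots,S_j$.

Let $g$ be the number of entries on the stack with birth level greater than $p$. We claim that $g<p$ after each rebuilding. Initially $g=0$. If step 3c selects $i\le p+1$, the new pointer is $i$ and all entries born at levels beyond $i$ are discarded, so $g$ becomes $0$. Otherwise $p$ increases by one and $g$ by at most one. This proves the claim.

The sets $S_p,\dots,S_k$ thus hold at most $|S_p|+g$ distinct entries. As $p\le k\le N/2$, these entries and the blocks $B_p,\dots,B_k$ form a list $\mathcal L$ of at most $2N$ items.

An entry $(X,Y)$ is stored as its birth level $h$ and one vertex $d\in Y$. The graph $H_h$ does not change while the entry exists, and $X=\Gamma_{H_h}(d)$. The set $Y$ consists of the $d'$ with $|\Gamma(d')\cap X|=|X|=|\Gamma_{H_h}(d')|$. Any $O(N)$ entries can therefore be decoded with one matrix product. Each $S_j$ has at most $N$ entries, so the stack occupies $O(N^2)$ words.

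\medskip\noindent\textbf{Step 5: step 3b by matrix products}

One transitive closure of the arcs gives all the sets $U_j$. Products of incidence matrices then give the degrees $|\Gamma_{U_j}(d)|$ and decide the inclusions $X_s\subseteq U_j$ and $X_s\subseteq\Gamma(d)$, for all items $s=(X_s,Y_s)$ of $\mathcal L$. Form the matrices
\begin{align*}
\mathsf A_{js}&=[s\in S_j+B_j]\,[X_s\subseteq U_j],\\
\mathsf B_{sd}&=[X_s\subseteq\Gamma(d)],\qquad
\mathsf C_{sd}=\mathsf B_{sd}\,\bigl(|X_s|-[d\in Y_s]\bigr).
\end{align*}
For $j>p$ and $d\in U_j$, definition (\ref{eq:phi}) reads
\[
\phi_{U_j,S_j+B_j}(d)=|\Gamma_{U_j}(d)|\,(\mathsf{AB})_{jd}-(\mathsf{AC})_{jd}.
\]
This gives all the sets $Z_j$. Three more products give the sets $\Gamma(X_j)$, $\Gamma(Z_j)$ and $\Gamma(W_j)$, where $W_j=(U_j\cap\mathcal N_+)\setminus(X_j\cup\Gamma(Z_j))$. Condition (\ref{eq:cert}) holds exactly when $\Gamma(X_j)\not\subseteq Y_j\cup\Gamma(W_j)$.

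All these matrices have order $O(N)$ and entries of $O(\log N)$ bits. Each round thus takes time $O(N^\omega)$ and memory $O(N^2)$, and outputs one new face. This proves Theorem \ref{main}.

\section{Proof for two variables per constraint}\label{app:two}

After changes of sign, all variables are maximized. We replace $\Omega$ by its down-closure $Q=\Omega-\mathbb R_{\ge0}^N$, which has the same Pareto front. Step 1 computes $Q$, Step 2 describes the front locally, Step 3 gives the algorithm, and Step 4 shows that it finds every face.

\medskip\noindent\textbf{Step 1: inequalities of the down-closure}

Apply Fourier--Motzkin elimination to $x$ in the system $y\le x$, $x\in\Omega$. It shows that the facets of the full-dimensional polyhedron $Q$ involve at most two variables, with non-negative coefficients. Those with one variable are among the bounds $x_i\le\max_\Omega x_i$, which we compute by linear programming.

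Consider a facet $\alpha x_i+\beta x_j\le b$ with $\alpha,\beta>0$, and let $\Pi$ be the part of $\Omega$ where equality holds. Neither $x_i$ nor $x_j$ is constant on $\Pi$, since otherwise both would be constant on the facet. By duality, the inequality is a positive combination of linearly independent input inequalities, all tight on $\Pi$.

Group these into components connected through shared variables. By independence, each component contains $i$ or $j$. It has fewer inequalities than variables, as it would otherwise fix its variables on $\Pi$. It is therefore a tree of inequalities with two variables. The variable at a leaf cannot cancel, so there is just one component, a path from $i$ to $j$.

In case (a), cancellation along the path gives $\alpha=\beta$, so it suffices to add the inequalities $x_i+x_j\le\max_\Omega(x_i+x_j)$. In case (b), no cancellation is possible, and the path is a single input inequality. In both cases $Q$ is computed in polynomial time.

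In general we use the doubling argument of \citet{Nelson1978} and \citet{Gusfield1980}. An inequality with two variables can be written in two ways as $\ell\le f(\ell')$, where $\ell,\ell'\in\{\pm x_1,\dots,\pm x_N\}$ and $f$ is increasing and affine. A path as above yields $x_i\le f(-x_j)$, where $f$ is a composition of fewer than $N$ such maps.

Let $f^t_{\ell\ell'}$ be the minimum of the compositions along chains of at most $2^t$ inequalities from $\ell$ to $\ell'$. The empty chain gives the identity, and pairs without a chain are omitted. Then
\[
f^{t+1}_{\ell\ell'}=\min_{\ell''}\ f^t_{\ell\ell''}\circ f^t_{\ell''\ell'}.
\]
These functions are increasing, concave and piecewise affine. A composition or a minimum of such functions has at most as many pieces as its arguments together. Each doubling thus multiplies the largest number of pieces by at most $4N$.

For $t=\lceil\log_2N\rceil$ we obtain $\Lambda N^{O(\log N)}$ pieces, each of polynomial encoding length. Each piece $f$ of $f^t_{x_i,-x_j}$ gives an inequality $x_i\le f(-x_j)$ valid on $Q$, and together they imply all path inequalities.

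We now have $Q=\{x:c_e\cdot x\le b_e\text{ for all }e\}$, where each $c_e\ge0$ has one or two non-zero entries. It remains to achieve a delay polynomial in the length of this description.

\medskip\noindent\textbf{Step 2: local structure of the front}

A point of $Q$ is Pareto optimal exactly when every variable occurs in a tight inequality. The front is therefore a union of faces of the polyhedron $Q$, which we call \emph{cells}. As in Step 2 of \ref{app:basic}, its maximal convex subsets are the maximal cells. We represent a cell $\Phi$ by the set $\tau(\Phi)$ of inequalities tight on all of it.

Starting from a point of $Q$, increase each coordinate in turn as far as possible. Tight inequalities stay tight, so this defines a continuous retraction of $Q$ onto the front. In particular, the front is connected.

Fix a cell $\Phi$, a relative interior point $x^0$, and $\tau=\tau(\Phi)$. Put
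\[
K=\{u:c_e\cdot u\le0\ \ \forall e\in\tau\},\qquad L=\{u:c_e\cdot u=0\ \ \forall e\in\tau\}.
\]
A point $x\in Q$ lies in $\Phi$ exactly when $x-x^0\in L$. Let $E$ be the set of $u\in K$ such that every variable occurs in some $e\in\tau$ with $c_e\cdot u=0$. It is the union, over the maximal cells $C\supseteq\Phi$, of the cones
\[
K_C=\{u\in K:c_e\cdot u=0\ \ \forall e\in\tau(C)\}.
\]
The cone $K_C$ consists of the directions pointing from $x^0$ into $C$, and is invariant under translation by $L$. Increasing coordinates in turn also gives a continuous retraction $r:K\to E$, with $r(u)\ge u$.

Call a set $J$ of indices \emph{loose} if no inequality of $\tau$ has all its variables in $J$, and put $E_J=\{u\in E:u_i>0\ \forall i\in J\}$. If $E_J\neq\emptyset$, then $J$ is loose. Conversely, let $J$ be loose, and let $\rho\ge1$ bound the ratios between the non-zero coefficients of each inequality. The vector equal to $1$ on $J$ and $-\rho$ elsewhere lies in $K$, and its image $u^J$ under $r$ lies in $E_J$. The set $E_J$ is connected, being the image under $r$ of the convex set $\{u\in K:u_i>0\ \forall i\in J\}$.

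Join two indices when they occur together in an inequality of $\tau$. The space $L$ is a product of spaces $L_M$ over the components $M$ of this graph, and $\dim L_M\le1$. Call $M$ \emph{rigid} if $L_M=0$.

If $M$ is not rigid, $L_M$ is spanned by a vector $\lambda$ without zero entries. No inequality of $\tau$ in $M$ then has a single variable, and every edge joins $M_+=\{i:\lambda_i>0\}$ to $M_-=\{i:\lambda_i<0\}$. In the coordinates $\xi_i=u_i/\lambda_i$, these inequalities read $\xi_a\le\xi_d$, where now $a\in M_+$ and $d\in M_-$.

A \emph{seed} of $\Phi$ is a loose set which is either a singleton in a rigid component, or a pair $\{a,d\}$ with $a\in M_+$ and $d\in M_-$ in a non-rigid one. For every seed $J$, we have $E_J\cap L=\emptyset$. There is also a converse.

\begin{description}
\item[(S)] \emph{If $u\in E$ and its restriction to $M$ is not in $L_M$, then $u+L$ meets $E_J$ for some seed $J\subseteq M$.}
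\end{description}

Indeed, suppose $M$ is rigid. A negative entry of $u$ occurs in a tight inequality, whose other variable is positive. So $u_w>0$ for some $w\in M$, and $J=\{w\}$ will do. If $M$ is not rigid, then $\xi$ is not constant on $M$, and every vertex has a neighbour with the same value. The maximum of $\xi$ is thus attained at some $a\in M_+$, and its minimum at some $d\in M_-$. Subtracting $t\lambda$, with $\xi_d<t<\xi_a$, makes $u_a$ and $u_d$ positive. So $J=\{a,d\}$ will do.

\medskip\noindent\textbf{Step 3: the algorithm}

For a seed $J$, the inequalities $e\in\tau$ with $c_e\cdot u^J=0$ are the tight set of a cell $\Phi^J\supsetneq\Phi$. If $\Phi$ has no seed, then $E=L$ by (S), so $\Phi$ is maximal. Taking seeds repeatedly thus extends any cell to a maximal one, $\mathrm{ext}(\Phi)$, in at most $N$ iterations. Each iteration depends only on the current tight set and takes polynomial time.

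For a maximal cell $C$, consider the cells $\Phi$ of the following two types:
\begin{enumerate}
\item the part of $C$ where one coordinate attains its maximum over $C$;
\item the part of $C$ where at most five chosen inequalities are tight, if it is non-empty.
\end{enumerate}
The \emph{successors} of $C$ are the cells $\mathrm{ext}(\Phi^J)$, for these $\Phi$ and all their seeds $J$. There are polynomially many, and they are computed in polynomial time by linear programming.

The algorithm obtains a first cell by retracting a point of $Q$, extends it, and puts the result in a queue. Each time it removes a cell from the queue, it outputs that cell and enqueues the successors not seen before. With tight sets stored in a trie, the delay is polynomial.

\medskip\noindent\textbf{Step 4: every maximal cell is reached}

Suppose not. Since the front is connected, a reached maximal cell $C$ meets an unreached one $C'$. Choose them so that $\Phi=C\cap C'$ has the largest possible dimension, and apply Step 2 to $\Phi$.

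Let $E^{\rm in}$ and $E^{\rm out}$ be the unions of the sets $K_{C''}\setminus L$ over the reached and the unreached maximal cells $C''\supseteq\Phi$, respectively. They are non-empty, invariant under $L$, closed in $E\setminus L$, and cover it. They are disjoint, since a common direction would give a larger intersection than $\Phi$.

For each seed $J$, the connected set $E_J$ therefore lies in one of them. We call $J$ \emph{inner} or \emph{outer} accordingly. Both kinds exist, by (S).

If the union of two seeds $J,J'$ is loose, they are of the same kind, because $\emptyset\ne E_{J\cup J'}\subseteq E_J\cap E_{J'}$. An inner and an outer seed thus always lie in the same component, and so all seeds lie in one component $M$. By (S), no $u\in E\setminus L$ has its restriction to $M$ in $L_M$. We now show that $\Phi$ is of one of the two types of Step 3.

\emph{Rigid case.} Fix an outer seed $\{v\}$. Any $u\in K_C\setminus L$ has $u_w>0$ for some $w\in M$, and $\{w\}$ is an inner seed. Since $\{v,w\}$ is not loose, $v$ and $w$ are adjacent, so $u_v<0$. As $u_v=0$ on $L$, the cell $\Phi$ is the part of $C$ where $x_v$ is largest.

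\emph{Non-rigid case.} Fix an outer seed $\{a,d\}$. For any $u\in K_C\setminus L$, the proof of (S) gives an inner seed $\{a',d'\}$ with $\xi_{d'}<\xi_{a'}$. Every $d''\in M_-$ is adjacent to $a$ or to $a'$. Otherwise
\[
\{a,d\},\quad\{a,d''\},\quad\{a',d''\},\quad\{a',d'\}
\]
would be seeds, consecutive ones having loose unions, and all would be of the same kind. Likewise, every vertex of $M_+$ is adjacent to $d$ or to $d'$. In particular, $ad'$ and $a'd$ are edges. Hence $\xi_a\le\xi_{d'}<\xi_{a'}\le\xi_d$, and so $\xi_a<\xi_d$ throughout $K_C\setminus L$.

Furthermore, the sets $\Gamma(a)\cup\Gamma(d')$ and $\Gamma(a')\cup\Gamma(d)$, with neighbourhoods taken in $M$, cover $M$. The first lies within distance two of $a$, and the second within distance two of $d$. As $M$ is connected, they intersect or are joined by an edge. A path of at most five edges therefore joins $a$ to $d$. Its inequalities are tight on $\Phi$, and their tightness forces $\xi_a=\xi_d$. So $\Phi$ is exactly the part of $C$ where they are tight.

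In both cases, for an outer seed $J$, the cell $\mathrm{ext}(\Phi^J)$ is a successor of $C$ and is therefore reached. It contains $\Phi$ and its cone contains $u^J\in E^{\rm out}$, a contradiction. This proves Theorem \ref{two}.

\section{Proof for three variables per constraint}\label{app:three}

Given a graph with edges $e=1,\dots,m$ and an integer $\kappa\ge1$, it is NP-complete to decide whether some cut has more than $\kappa$ edges \citep{Garey1976}. We maximize variables $z_v$ and $w_e$, and minimize variables $z'_v$, $y_e$, $s_e$ and $\delta$. For all vertices $v$ and edges $e=uv$, with $s_0=0$, the constraints are
\begin{gather*}
0\le z_v=z'_v\le1,\qquad \pm(z_u-z_v)\le y_e\le1,\qquad w_e=y_e-\delta,\\
s_e=s_{e-1}+y_e,\qquad s_m\le\kappa+\delta,\qquad 0\le\delta\le m.
\end{gather*}
Each has at most three variables, with coefficients $\pm1$. The polytope $\Omega$ is parameterized by $(z,y,\delta)$, and points comparable under $\succeq$ have the same $z$.

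Let $F$ be the part of $\Omega$ where $\delta=0$. It is a facet, since it contains all $(z,y)$ near the point $z_v=1/2$, $y_e=1/(2m)$. It lies in the front: a point at least as good as a point of $F$ also has $\delta=0$, and then the same $y$, because $w=y$.

Suppose every cut has at most $\kappa$ edges. By convexity, $\sum_{uv}|z_u-z_v|\le\kappa$ on the whole cube. Take a feasible point with $\delta>0$. We can decrease the $y_e$ by a total of $\max(0,s_m-\kappa)\le\delta$ while keeping $y_e\ge|z_u-z_v|$, and then set $\delta=0$. No $w_e$ decreases and no $s_e$ increases, so the point was dominated. The front is $F$, and $N_P=1$.

Suppose now that $z$ is the indicator vector of a cut with more than $\kappa$ edges. It extends to a feasible point with all $y_e=1$ and $\delta=m$. A Pareto optimal point at least as good has the same $z$, and therefore $\delta>0$. So the front is larger than $F$. If it were convex, it would be a face of the polytope $\Omega$ strictly containing the facet $F$, hence $\Omega$ itself. But the point $z=0$, $y=0$, $\delta=1$ is dominated. Thus $N_P\ge2$.

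Deciding whether $N_P=1$ is therefore coNP-hard. An output-polynomial algorithm, run for the time allowed when $N_P=1$, would decide it in polynomial time. This proves Theorem \ref{three}.

\end{document}
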